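# STRONG CONVERGENCE OF GRADIENT PROJECTION FOR CONVEX POLYNOMIAL PROBLEMS WITH FINITELY MANY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

*We prove that the unmodified gradient projection method, with the usual step sizes, converges in norm for every solvable problem in a Hilbert space whose objective is a convex polynomial and whose constraints are finitely many convex polynomial inequalities and linear matrix inequalities of finite size. No compactness, symmetry, error bound or constraint qualification is assumed. The same holds for alternating projections and the CQ algorithm with such sets. In contrast, norm convergence can fail for a least squares objective under one infinite-dimensional second-order cone constraint, or under one exponential cone constraint.*

**Keywords:** gradient projection, strong convergence, convex polynomial, linear matrix inequality, split feasibility problem.

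**MSC2020:** 90C25, 47J25, 90C22, 65K05.

## 1. Introduction

Let $\mathcal C$ be a nonempty closed convex set in a real Hilbert space $\mathcal H$, and let $P_{\mathcal C}$ be its metric projection. For a Fréchet differentiable convex function $\varphi:\mathcal H\to\mathbb R$, consider the problem
$$\min_{x\in\mathcal C}\varphi(x),\tag{1}$$
whose solution set $\mathrm{Sol}(\mathcal C,\varphi)$ is always taken to be nonempty. The solutions are the fixed points of $P_{\mathcal C}(I-\varpi\nabla\varphi)$ for any $\varpi>0$. This leads to the gradient projection method
$$x_0\in\mathcal C,\qquad x_n=P_{\mathcal C}\big(x_{n-1}-\varpi_n\nabla\varphi(x_{n-1})\big),\quad n\ge1.\tag{2}$$
Special cases are alternating projections, the projected Landweber method [12] and the CQ algorithm for split feasibility problems [9, 18].

If $\nabla\varphi$ is $\varsigma$-Lipschitz and the steps stay in a compact subset of $(0,2/\varsigma)$, then (2) converges weakly. Hundal's example [14], which was preceded by Baillon's example for gradient flows [1], shows that norm convergence can fail. Recent examples show that Cesàro averaging of firmly nonexpansive iterations [4] and acceleration [21] do not guarantee it either. For this reason (2) is often modified. Xu [19] added a viscosity term. Zheng and Yin [20] inserted a hybrid step, built from a contraction and a strongly positive operator, and proved strong convergence.

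This raises the question of which problems really need such a modification. The general criteria for norm convergence of the unmodified method rest on symmetry [2, 8, 17], on compactness, interior points or uniform convexity [3, 10], or on error bounds and Łojasiewicz inequalities [3, 5]. Some particular sets, such as the $\ell^1$ ball [11], have been treated separately. Convex polynomial data give error bounds in finite dimension [6], but not in infinite dimension.

For instance, let $A$ be compact and injective, and minimize $\|A(x-z)\|^2$ over the intersection of two half-spaces whose boundaries contain $z$. In general none of the criteria above applies, and we know of no earlier proof of norm convergence even in this case.

In this paper we show that a large standard class of problems needs no modification. Let $\mathcal C$ be defined by finitely many convex polynomial inequalities and linear matrix inequalities of finite size. Let $\varphi$ be a convex polynomial, possibly plus a term $\frac12\operatorname{dist}(Ax,\mathcal Q)^2$ with $A$ bounded linear and $\mathcal Q$ a set of the same kind. Theorem 3.1 states that (2) converges in norm under the usual step size rules. It also bounds the quadratic variation of the orbit, with a constant that depends only on the number, size and degree of the polynomials.

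Theorem 3.2 shows that neither the finite size nor the polynomial character of the constraints can be dropped, even for least squares.

The main tool is a metric inequality, Lemma 2.4. Suppose that the squared distances along a sequence have an approximate positive semidefinite factorization of bounded size. Then the squared diameter of the sequence is controlled by its squared steps and the factorization errors. Factorizations of slacks are familiar from the theory of cone lifts [13]. A uniform bound of the diameter in terms of the squared steps was obtained in [15] for products of projections onto finitely many lines.

## 2. Preliminaries

Write $\mathbb S^m$ for the symmetric $m\times m$ matrices, with inner product $X\bullet Y=\operatorname{tr}XY$ and the Frobenius norm. Write $\mathbb S^m_+$ for the positive semidefinite cone and $N_{\mathcal C}(x)$ for the normal cone of $\mathcal C$ at $x$. For a differentiable convex function $f$, put
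$$D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle\ge0 .$$
Then
$$D_f(y,x)=D_f(y,z)+D_f(z,x)-\langle\nabla f(x)-\nabla f(z),y-z\rangle.\tag{3}$$
We fix an integer $d\ge2$. The symbol $c_d$ denotes constants that depend only on $d$.

**Definition 2.1.** *A polynomial of degree at most $d$ on $\mathcal H$ is a function $\sum_{i=0}^dM_i(x,\dots,x)$, where each $M_i$ is a bounded $i$-linear form.*

**Definition 2.2.** *A nonempty set $\mathcal C\subset\mathcal H$ is of type $(m,d)$ if*
$$\mathcal C=\{x\in\mathcal H:\ G(x)\preceq0\},$$
*where the entries of $G:\mathcal H\to\mathbb S^m$ are polynomials of degree at most $d$, and $\Lambda\bullet G(\cdot)$ is convex for every $\Lambda\in\mathbb S^m_+$.*

A diagonal $G$ gives $m$ convex polynomial inequalities, and an affine $G$ gives a linear matrix inequality. Half-spaces, balls, sets $\{x:\|Ax-b\|^2\le r\}$ and all closed affine subspaces are of type $(1,2)$. Block diagonal matrices give finite intersections and products.

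**Lemma 2.1** ([16, §8.3, Theorem 1]). *Let $L$ be a convex set, let $f_0:L\to\mathbb R$ be convex, and let $G:L\to\mathbb S^m$ be convex for the order $\preceq$. Suppose that $G(\bar x)\prec0$ for some $\bar x\in L$. If $x$ minimizes $f_0$ on $\{y\in L:G(y)\preceq0\}$, then there is $\Lambda\in\mathbb S^m_+$ such that $\Lambda\bullet G(x)=0$ and $x$ minimizes $f_0+\Lambda\bullet G$ on $L$.*

The next lemma adapts the reflection argument of Bruck [8] and Okochi [17] to polynomials.

**Lemma 2.2.** *Let $f$ be a convex polynomial of degree at most $d$. For all $x,y,z\in\mathcal H$,*
$$|\langle\nabla f(x)-\nabla f(z),y-z\rangle|\le c_d\Big(D_f(z,x)+\sqrt{D_f(z,x)D_f(y,z)}\Big).$$

*Proof.* Put $h(t)=D_f(z+t(y-z),z)$. Then $h(0)=h'(0)=0$, and $h''$ is a nonnegative polynomial of degree at most $d-2$. Moreover, $h(1)=\int_0^1(1-t)|h''(t)|\,dt$. All norms on polynomials of bounded degree are equivalent, so $h(\pm t)\le c_dt^2h(1)$ for $0<t\le1$.

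Apply (3) with $z\pm t(y-z)$ in place of $y$. Its left side is nonnegative, so
$$|\langle\nabla f(x)-\nabla f(z),y-z\rangle|\le t^{-1}D_f(z,x)+c_d\,t\,D_f(y,z).$$
Taking the infimum over $t\in(0,1]$ gives the result. □

**Lemma 2.3.** *Let $\mathcal C$ be of type $(m,d)$ and let $z\in\mathcal C$. There is a map $S:\mathcal C\to\mathbb S^m_+$ with the following property. For each $x\in\mathcal C$ and $g\in N_{\mathcal C}(x)$ there is $\Lambda\in\mathbb S^m_+$ such that, with $W=\langle g,x-z\rangle\ge0$,*
$$|\langle g,x-y\rangle-\Lambda\bullet S(y)|\le c_d\Big(W+\sqrt{W\,\Lambda\bullet S(y)}\Big),\qquad\forall y\in\mathcal C.$$

*Proof.* Put $S(y)=-G(z)-G'(z)(y-z)$. By convexity, $S(y)\succeq-G(y)\succeq0$ on $\mathcal C$.

We obtain $\Lambda$ by facial reduction (cf. [7]). Choose $\bar x\in\mathcal C$ with $G(\bar x)$ of maximal rank, and let $E=\ker G(\bar x)$. For $y\in\mathcal C$, convexity gives $\ker G(\frac{\bar x+y}2)\subset E\cap\ker G(y)$. Maximality of the rank then forces $E\subset\ker G(y)$.

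A polynomial that vanishes on $\mathcal C$ vanishes on its affine hull $L$. Hence $G=G_1\oplus0$ on $L$, where $G_1$ acts on $E^\perp$ and $G_1(\bar x)\prec0$. Apply Lemma 2.1 to $G_1$ and $f_0=-\langle g,\cdot\rangle$, and extend the multiplier by zero. If $E^\perp=\{0\}$, then $\mathcal C=L$ and we take $\Lambda=0$. In both cases, $f=\Lambda\bullet G$ satisfies $f(x)=0$ and $\langle g,x-y\rangle=\langle\nabla f(x),x-y\rangle$ for $y\in L$.

For $y\in\mathcal C$ it follows that
$$\langle g,x-y\rangle=D_f(y,x)-f(y),\qquad \Lambda\bullet S(y)=D_f(y,z)-f(y).$$
Since $f\le0$ on $\mathcal C$, we get $D_f(z,x)\le W$ and $D_f(y,z)\le\Lambda\bullet S(y)$. Subtract the two identities and use (3) and Lemma 2.2. □

For a sequence $\{a_k\}$ of numbers or matrices, write $a(u,w]=\sum_{u<k\le w}a_k$.

**Definition 2.3.** *An $m$-chain consists of points $x_0,\dots,x_n$ of a metric space, matrices $\Lambda_k,S_k\in\mathbb S^m_+$ and numbers $\delta_k\ge0$ such that, for $1\le k\le n$ and $0\le u\le w\le n$,*
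$$\rho(k-1,k)^2\le\delta_k,\qquad\Big|\rho(u,w)-\sqrt{\Lambda(u,w]\bullet S_w}\Big|\le\sqrt{\delta(u,w]}.\tag{4}$$
*Here $\rho(u,w)$ is the distance between $x_u$ and $x_w$.*

**Lemma 2.4.** *For each $m$ there is $K_m<\infty$ such that every $m$-chain satisfies*
$$\max_{u,w}\rho(u,w)^2\le K_m\,\delta(0,n].$$

*Proof.* Three operations preserve $m$-chains:

- restriction to an interval of indices;
- rescaling $(\rho,\Lambda,\delta)\mapsto(t\rho,t^2\Lambda,t^2\delta)$ with $t>0$;
- congruence $(S,\Lambda)\mapsto(MSM^T,M^{-T}\Lambda M^{-1})$ with $M$ invertible.

Call a sequence of $m$-chains *bad* if $\delta(0,n]\to0$ while the diameters stay between two positive constants. If the lemma is false, rescaling produces a bad sequence. We suppress the index of the sequence. Limits and the symbol $o(1)$ refer to that index, and are uniform in the indices within a chain. By (4), a bad sequence satisfies $\rho(k-1,k)=o(1)$ and
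$$\Lambda(u,v]\bullet S_w=\rho(u,w)^2-\rho(v,w)^2+o(1),\qquad u\le v\le w.\tag{5}$$

Given $0\le r\le m$, let $\hat X$ be the leading $r\times r$ block of $X\in\mathbb S^m$, and let $\check X$ be the complementary diagonal block. Say that a bad sequence has *order $r$* if $\hat\Lambda(0,n]$ and all $\hat S_k$ are uniformly bounded. Every bad sequence has order $0$. Fix the largest $r$ for which a bad sequence of order $r$ exists.

To each such sequence attach the linear space $R$ of all $X\in\mathbb S^r$ for which, with some constant $L_X$,
$$|X\bullet(\hat S_v-\hat S_w)|\le L_X\,\rho(v,w)+o(1).$$
Call a bad sequence of order $r$ *extremal* if $\dim R$ is as large as possible.

Suppose that we start from an extremal sequence, pass to a subsequence, restrict, and rescale by factors bounded away from zero. If the result is bad and of order $r$, its attached space contains $R$. It is therefore extremal, with the same space $R$.

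*Step 1. In an extremal sequence, for each fixed $\varepsilon>0$,*
$$\hat\Lambda(u,v]\bullet\hat S_w=\rho(u,w)^2-\rho(v,w)^2+o(1)\quad\text{if } u\le v\le w,\ \rho(v,w)\ge\varepsilon.\tag{6}$$

For $X=U^TU$ and $Y=VV^T$ we have $X\bullet Y=\|UV\|^2$. Split the columns of $U$ and the rows of $V$ after the $r$-th. This shows that each of the numbers
$$\sqrt{X\bullet Y},\qquad\sqrt{\hat X\bullet\hat Y},\qquad\sqrt{\check X\bullet\check Y}$$
is at most the sum of the other two. By (5), $\check\Lambda(u,v]\bullet\check S_w$ is thus uniformly bounded over all $u\le v\le w$. To prove (6), it suffices to show that it tends to zero when $\rho(v,w)\ge\varepsilon$.

Suppose that it stays away from zero for some such triples along a subsequence. Write both matrices as sums of at most $m$ positive semidefinite matrices of rank one. We obtain vectors $\eta,y\in\mathbb R^{m-r}$ and a fixed constant $c$ with
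$$\eta\eta^T\preceq\check\Lambda(u,v],\qquad yy^T\preceq c\,\check S_w,\qquad\eta^Ty=1.$$
Let $M$ have first row $\eta^T$, and let its other rows form a basis of $y^\perp$. Then $M$ is invertible, and the first column of $M^{-1}$ is $y$.

After the congruence by $I_r\oplus M$, the $(r+1)$-th diagonal entries of $S_k$ and $\Lambda(v,w]$ are
$$\eta^T\check S_k\eta\le\check\Lambda(u,v]\bullet\check S_k,\qquad y^T\check\Lambda(v,w]\,y\le c\,\check\Lambda(v,w]\bullet\check S_w.$$
Both are bounded for $v\le k\le w$. A positive semidefinite matrix with bounded diagonal is bounded. So the restriction to $[v,w]$ is a bad sequence of order $r+1$. This contradiction proves (6).

If $\rho(u,w)\ge\varepsilon$, apply (6) with the last $v\in[u,w]$ for which $\rho(v,w)\ge\varepsilon$. For this index, $\rho(v,w)=\varepsilon+o(1)$. Since $\varepsilon$ is arbitrary,
$$\rho(u,w)^2\le\hat\Lambda(u,w]\bullet\hat S_w+o(1),\qquad u\le w.\tag{7}$$

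*Step 2. In an extremal sequence, if indices $v$ satisfy $\liminf\rho(v,n)>0$, then every cluster point $X$ of $\hat\Lambda(0,v]$ lies in $R$.*

Pass to a subsequence with $\hat\Lambda(0,v]\to X$ and $\rho(v,n)\ge3\varepsilon>0$. Let $v'$ be the last index with $\rho(v',n)\ge\varepsilon$. Eventually $\rho(v,w)\ge\varepsilon$ for all $w\in[v',n]$. For these $w$, (6) gives
$$X\bullet\hat S_w=\rho(0,w)^2-\rho(v,w)^2+o(1).$$
The diameters are bounded, so both squared distances are uniformly Lipschitz functions of $x_w$. Thus $X$ belongs to the space attached to the restriction to $[v',n]$. That space is $R$.

*Step 3. A stopping time decomposition.*

Fix an extremal sequence, and a constant $M_0$ with $\operatorname{tr}\hat\Lambda(0,n]\le M_0$. For a fixed $\theta>0$, put
$$\omega_k=\theta\operatorname{tr}\hat\Lambda_k+\frac{\delta_k}{\sqrt{\delta(0,n]}},\qquad\text{so that}\qquad\omega(0,n]\le M_0\theta+o(1).$$
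Let $t_0=0$, and let $t_i$ be the first $v>t_{i-1}$ with $\rho(t_{i-1},v)^2>\omega(t_{i-1},v]$. Let $t_N$ be the last index so defined. Every point of the chain is within distance $\sqrt{\omega(0,n]}$ of some $x_{t_i}$.

Write $X_i=\hat\Lambda(t_{i-1},t_i]$ and $\Omega_i=\omega(t_{i-1},t_i]>0$. We claim that, uniformly in $i$,
$$\operatorname{dist}(X_i,R\cap\mathbb S^r_+)=o(1)\,\Omega_i,\qquad X_i\bullet\hat S_{t_i}\le(1+o(1))\,\Omega_i.\tag{8}$$

To see this, take any subsequence and select one interval $[t_{i-1},t_i]$ from each chain. Rescale it so that $\Omega_i=1$, and for the moment relabel it $[0,n]$. Now $\delta(0,n]\to0$ and $\operatorname{tr}\hat\Lambda(0,n]\le1/\theta$. The stopping rule gives
$$\rho(0,v)^2\le\omega(0,v]\le1\quad(v<n),\qquad1<\rho(0,n)\le1+o(1).$$
The scaling factors are bounded away from zero. So the new sequence is extremal, with the same $R$.

Fix $\varepsilon\in(0,1)$, and let $v$ be the last index with $\rho(v,n)\ge\varepsilon$. Then $\omega(0,v]\ge\rho(0,v)^2\ge(1-\varepsilon)^2-o(1)$, and hence
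$$\operatorname{tr}\hat\Lambda(v,n]\le(2\varepsilon+o(1))/\theta .$$
By Step 2, the cluster points of $\hat\Lambda(0,v]$ lie in $R\cap\mathbb S^r_+$. By (6), $\hat\Lambda(0,v]\bullet\hat S_n\le1+o(1)$. Letting $\varepsilon\to0$ proves (8).

Return to the fixed extremal sequence and sum (8) over $i$. By a diagonal argument, we may let $\theta\to0$ slowly along the sequence. We obtain indices $t_i$ and matrices $Y_i\in R\cap\mathbb S^r_+$ such that
$$\sum_i\|X_i-Y_i\|=o(1),\qquad\sum_iY_i\bullet\hat S_{t_i}=o(1),\qquad\max_k\min_i\rho(k,t_i)=o(1).\tag{9}$$
In particular, $N\ge1$ eventually.

*Step 4. The contradiction.*

Starting at $0$, place consecutive half-open intervals $J_1,\dots,J_N$ on the real line, with lengths $|J_i|=\|Y_i\|+1/N$. Their total length is bounded. For $s\in J_i$, put $Y(s)=Y_i/|J_i|$ and $k(s)=t_i$. Outside these intervals put $Y(s)=0$, with $k(s)=t_0$ on the left and $k(s)=t_N$ on the right.

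Let $\sigma(s)$ be the orthogonal projection of $\hat S_{k(s)}$ onto $R$, and let $\tilde\rho(a,b)=\rho(k(a),k(b))$. By the definition of $R$, there is a constant $L$ with
$$\|\sigma(a)-\sigma(b)\|\le L\tilde\rho(a,b)+o(1).$$
Moreover,
$$\|Y(s)\|\le1,\qquad Y(s)\bullet\sigma(s')\ge0\ \text{ for all }s,s',\qquad\int Y(s)\bullet\sigma(s)\,ds=o(1).\tag{10}$$
For $a<b$, (7) and (9) give
$$\tilde\rho(a,b)^2\le\int_a^bY(s)\bullet\sigma(b)\,ds+o(1).\tag{11}$$
Indeed, let $k(a)=t_i$ and $k(b)=t_l$. The intervals $J_h$ with $i<h<l$ lie in $[a,b]$, and the remaining term $Y_l\bullet\hat S_{t_l}$ is $o(1)$.

By (10) and (11), on any bounded range of parameters,
$$\tilde\rho(a,b)^2\le\int_a^b\|\sigma(b)-\sigma(s)\|\,ds+o(1)\le L(b-a)\sup_{a\le s\le b}\tilde\rho(s,b)+o(1).$$
Taking the supremum over left endpoints in $[a,b]$ yields $\tilde\rho(a,b)\le L(b-a)+o(1)$. By the Arzelà–Ascoli argument, along a subsequence $\sigma$ and $\tilde\rho$ converge locally uniformly to a Lipschitz map $\sigma_\infty$ and a Lipschitz pseudometric $\rho_\infty$.

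Now add $Y(s)\bullet\sigma(2s-b)-2Y(s)\bullet\sigma(s)$ to the integrand in (11). By (10), the inequality persists. In the limit,
$$\rho_\infty(a,b)^2\le\int_a^b\|\sigma_\infty(b)-2\sigma_\infty(s)+\sigma_\infty(2s-b)\|\,ds.$$
At each point $b$ where $\sigma_\infty$ is differentiable, this gives $\rho_\infty(a,b)/(b-a)\to0$ as $a\uparrow b$. So the Lipschitz function $\rho_\infty(0,\cdot)$ has derivative zero almost everywhere, and $\rho_\infty\equiv0$. By the last relation in (9), the diameters of the chains tend to zero. This contradicts badness. □

## 3. Main results

Let $\mathcal H$ and $\mathcal H_1$ be real Hilbert spaces, and let $\mathcal C\subset\mathcal H$ and $\mathcal Q\subset\mathcal H_1$ be of type $(m,d)$. Let $A:\mathcal H\to\mathcal H_1$ be a bounded linear operator, and let $p$ be a convex polynomial of degree at most $d$. We consider (1) with
$$\varphi(x)=p(x)+\tfrac12\operatorname{dist}(Ax,\mathcal Q)^2.\tag{12}$$
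Either term may be absent.

**Algorithm 3.1.** *Fix $\bar\varpi>0$, $\beta\in(0,1)$ and $x_0\in\mathcal C$. Generate $\{x_n\}$ by (2), with steps that satisfy*
$$0<\varpi_n\le\bar\varpi,\qquad\varpi_nD_\varphi(x_n,x_{n-1})\le\beta\|x_n-x_{n-1}\|^2.\tag{13}$$

If $\nabla\varphi$ is $\varsigma$-Lipschitz on $\mathcal C$, then (13) holds with $\beta=\varsigma\bar\varpi/2$ for all steps $0<\varpi_n\le\bar\varpi<2/\varsigma$. In general it can be enforced by backtracking; see Remark 3.1.

**Theorem 3.1.** *Let $\mathcal C$ and $\varphi$ be as above, with $\mathrm{Sol}(\mathcal C,\varphi)\ne\emptyset$. Then the sequence $\{x_n\}$ of Algorithm 3.1 converges in norm. If $\sum_n\varpi_n=\infty$, its limit belongs to $\mathrm{Sol}(\mathcal C,\varphi)$. Moreover, there is a constant $K$, depending only on $m$ and $d$, such that for all $n_0<n_1<\cdots$,*
$$\sum_i\|x_{n_{i+1}}-x_{n_i}\|^2\le K\Big(\operatorname{dist}\big(x_0,\mathrm{Sol}(\mathcal C,\varphi)\big)^2+\frac{\bar\varpi}{1-\beta}\big(\varphi(x_0)-\min_{\mathcal C}\varphi\big)\Big).\tag{14}$$

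*Proof.* Fix $z\in\mathrm{Sol}(\mathcal C,\varphi)$. Put $\Delta_n=x_n-x_{n-1}$ and $\epsilon_n=\varphi(x_n)-\varphi(z)$. By (2),
$$g_n:=-\Delta_n-\varpi_n\nabla\varphi(x_{n-1})\in N_{\mathcal C}(x_n).$$
Define
$$W_n=\langle g_n,x_n-z\rangle,\qquad U_n=\varpi_n\langle\nabla\varphi(x_{n-1}),x_{n-1}-z\rangle,\qquad T_n=-\varpi_n\langle\nabla\varphi(x_{n-1}),\Delta_n\rangle,$$
and $e_n=W_n+U_n+T_n$. We have $W_n\ge0$ and $U_n\ge\varpi_n\epsilon_{n-1}\ge0$. Since $\langle g_n,\Delta_n\rangle\ge0$, we also have $T_n\ge\|\Delta_n\|^2$. By (13),
$$T_n=\varpi_n(\epsilon_{n-1}-\epsilon_n)+\varpi_nD_\varphi(x_n,x_{n-1})\le\varpi_n(\epsilon_{n-1}-\epsilon_n)+\beta T_n.\tag{15}$$
Thus $\{\epsilon_n\}$ is nonincreasing and $\sum_nT_n\le\bar\varpi\epsilon_0/(1-\beta)$. Next,
$$W_n+U_n-T_n=-\langle\Delta_n,x_n-z\rangle\le\tfrac12\big(\|x_{n-1}-z\|^2-\|x_n-z\|^2\big).$$
Therefore
$$\sum_ne_n\le\tfrac12\|x_0-z\|^2+\frac{2\bar\varpi\epsilon_0}{1-\beta}.\tag{16}$$

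We now show that the iterates form a $2m$-chain. For $x\in\mathcal H$, put $q_x=P_{\mathcal Q}Ax$ and $h_x=Ax-q_x\in N_{\mathcal Q}(q_x)$. Then $\nabla\varphi(x)=\nabla p(x)+A^*h_x$, and
$$D_\varphi(y,x)=D_p(y,x)+\tfrac12\|h_y-h_x\|^2+\langle h_x,q_x-q_y\rangle,\tag{17}$$
where all three terms are nonnegative.

Let $l\ge n\ge1$, and write $x=x_{n-1}$ and $y=x_l$. Then
$$U_n/\varpi_n=\epsilon_{n-1}+D_\varphi(z,x),\qquad\epsilon_{n-1}\ge\epsilon_l=\langle\nabla\varphi(z),y-z\rangle+D_\varphi(y,z).$$
By (17) and the optimality of $z$, each of the following numbers lies in $[0,U_n/\varpi_n]$:
$$\begin{gathered}D_p(z,x),\qquad\tfrac12\|h_x-h_z\|^2,\qquad\langle h_x,q_x-q_z\rangle,\\ D_p(y,z),\qquad\tfrac12\|h_y-h_z\|^2,\qquad\langle h_z,q_z-q_y\rangle,\qquad\langle\nabla\varphi(z),y-z\rangle.\end{gathered}\tag{18}$$
We expand
$$\begin{aligned}\langle\nabla\varphi(x),y-z\rangle={}&\langle\nabla\varphi(z),y-z\rangle+\langle\nabla p(x)-\nabla p(z),y-z\rangle+\langle h_x-h_z,h_y-h_z\rangle\\&+\langle h_z,q_z-q_y\rangle+\langle h_x,q_x-q_z\rangle-\langle h_x,q_x-q_y\rangle.\end{aligned}$$
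By (18) and Lemma 2.2, every term on the right except the last is at most $c_dU_n/\varpi_n$ in absolute value. Also,
$$\langle\Delta_n,x_l-x_n\rangle=\langle g_n,x_n-x_l\rangle+U_n-T_n-\varpi_n\langle\nabla\varphi(x),y-z\rangle.$$
Hence
$$\big|\langle\Delta_n,x_l-x_n\rangle-\langle g_n,x_n-x_l\rangle-\langle\varpi_nh_x,q_x-q_y\rangle\big|\le c_de_n.$$

Apply Lemma 2.3 twice. First use $\mathcal C$, the base point $z$ and the normal $g_n$ at $x_n$; here $W=W_n$. Then use $\mathcal Q$, the base point $q_z$ and the normal $\varpi_nh_x$ at $q_x$; here $W\le U_n$ by (18). Taking direct sums gives matrices $\Lambda_n,S_l\in\mathbb S^{2m}_+$, depending only on $n$ and on $l$ respectively, such that
$$|\langle\Delta_n,x_l-x_n\rangle-\Lambda_n\bullet S_l|\le c_d\Big(e_n+\sqrt{e_n\,\Lambda_n\bullet S_l}\Big),\qquad l\ge n.\tag{19}$$

For $u<w$, put $\rho=\|x_w-x_u\|$, $b=\sqrt{2\Lambda(u,w]\bullet S_w}$ and $e=e(u,w]$. Telescoping gives
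$$\rho^2=\sum_{u<n\le w}\big(2\langle\Delta_n,x_w-x_n\rangle+\|\Delta_n\|^2\big).$$
By (19) and the Cauchy–Schwarz inequality, $|\rho^2-b^2|\le c_d(e+b\sqrt e)$. This implies $|\rho-b|\le c_d\sqrt e$. Indeed, the bound is trivial if $\rho+b\le\sqrt e$, and otherwise we divide by $\rho+b$.

So every finite segment of $\{x_n\}$ is a $2m$-chain, with matrices $2\Lambda_n,S_n$ and numbers $\delta_n=c_de_n$. Lemma 2.4 yields
$$\|x_w-x_u\|^2\le c_dK_{2m}\sum_{u<n\le w}e_n.$$
By (16), $\{x_n\}$ is a Cauchy sequence. Taking for $z$ the solution nearest to $x_0$ gives (14).

Finally, $\sum_n\varpi_n\epsilon_{n-1}\le\sum_nU_n<\infty$. If $\sum_n\varpi_n=\infty$, the nonincreasing sequence $\{\epsilon_n\}$ tends to zero, so the limit solves (1). □

**Corollary 3.1.** *Let $\mathcal C$ and $\mathcal Q$ be of type $(m,d)$. Suppose that $\operatorname{dist}(Ax,\mathcal Q)$ attains its minimum on $\mathcal C$, and let $0<\varpi<2/\|A\|^2$. For every $x_0\in\mathcal C$, the CQ iterates*
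$$x_n=P_{\mathcal C}\big(x_{n-1}-\varpi A^*(I-P_{\mathcal Q})Ax_{n-1}\big)$$
*converge in norm to a minimizer. This includes the projected Landweber method, where $\mathcal Q$ is a point, and alternating projections, where $A=I$ and $\varpi=1$.*

*Proof.* Apply Theorem 3.1 with $p=0$ and $\varsigma=\|A\|^2$. □

**Remark 3.1.** The gradient of (12) is Lipschitz on bounded sets. So halving the step, starting from $\bar\varpi$, achieves (13) after finitely many trials. The resulting iterates are bounded by Theorem 3.1, and hence so are all trial points. The accepted steps are therefore bounded away from zero, and the limit is a solution.

**Remark 3.2.** The proof uses the polynomial character of $p$ only through the bound
$$|\langle\nabla p(x)-\nabla p(z),y-z\rangle|\le c\big(D_p(z,x)+D_p(y,z)\big)$$
at one solution $z$. By (3), this bound also holds if $p$ is any even differentiable convex function and $z=0$ is a solution. Norm convergence follows in that case too, although $\mathcal C$ need not be symmetric.

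We turn to the limits of Theorem 3.1. From now on, $\mathcal C$ is not assumed to be of type $(m,d)$. As in [1, 14], the examples make the orbit turn through small angles whose squares are summable. The next lemma lets us do this without computing the orbit.

**Lemma 3.1.** *Let $\mathcal C$ be a closed convex cone, let $B$ be a bounded linear operator, and let $\varphi(x)=\frac12\|Bx\|^2$. Assume the following conditions.*

*(C1): $\mathcal C\cap\ker B=\{0\}$ and $\inf\{\|Bx\|:x\in\mathcal C,\ \|x\|=1\}=0$.*

*(C2): There are numbers $\gamma_j$ and $\eta_j$, with $\sum_j\gamma_j^2<\infty$ and $\eta_j\to0$, such that the following holds for all large integers $j$. If $x\in\mathcal C$, $\|x\|\le1$ and $\|Bx\|\le e^{-j}$, then some $y\in\mathcal C$ satisfies $\|y-x\|\le\gamma_j$ and $\|By\|\le\eta_je^{-j}$.*

*Then $\mathrm{Sol}(\mathcal C,\varphi)=\{0\}$. For each $\bar\varpi\in(0,2/\|B\|^2)$ there is $x_0\in\mathcal C$ such that, for all steps $\varpi_n\in(0,\bar\varpi]$ with $\sum_n\varpi_n=\infty$, the sequence (2) converges weakly to $0$ and satisfies $\|x_n\|^2\ge1/2$ for all $n$.*

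*Proof.* Put $\kappa=2-\bar\varpi\|B\|^2$. Choose $j_0$ so that (C2) holds with $\eta_j\le\kappa/12$ for $j\ge j_0$, and so that $\sum_{j\ge j_0}\gamma_j^2\le\kappa/8$. Take a unit vector $x_0\in\mathcal C$ with $\|Bx_0\|\le e^{-j_0}$.

The numbers $r_n=\|Bx_n\|$ are nonincreasing by (15), which is valid for every closed convex set. For $y\in\mathcal C$, nonexpansiveness of $P_{\mathcal C}$ gives
$$\|x_n-y\|^2\le\|x_{n-1}-y\|^2-\varpi_nr_{n-1}\big(\kappa r_{n-1}-2\|By\|\big).\tag{20}$$
With $y=0$ we get $\|x_n\|\le1$.

For $j\ge j_0$, the indices $n$ with $e^{-j-1}<r_{n-1}\le e^{-j}$ form an interval. If it is nonempty, apply (C2) to the first corresponding point $x_{n-1}$. The resulting $y$ satisfies $2\|By\|\le\kappa r_{n-1}/2$ throughout the interval. By (20), the sum of $\varpi_nr_{n-1}^2$ over the interval is at most $2\gamma_j^2/\kappa$. Hence
$$\sum_n\varpi_nr_{n-1}^2\le\tfrac14 .$$
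So $r_n\to0$, and (C1) shows that $x_n$ converges weakly to $0$.

Since $\mathcal C$ is a cone, for $v\in\mathcal H$ and $x\in\mathcal C$ we have
$$\|P_{\mathcal C}v\|^2=\|v\|^2-\operatorname{dist}(v,\mathcal C)^2\ge2\langle v,x\rangle-\|x\|^2 .$$
Thus $\|x_n\|^2\ge\|x_{n-1}\|^2-2\varpi_nr_{n-1}^2$, and summation gives $\|x_n\|^2\ge1/2$. □

**Theorem 3.2.** *For each of the following forms, there are a cone $\mathcal C$ of that form in a separable Hilbert space and a bounded linear operator $B$ satisfying (C1) and (C2).*

*(i) One second-order cone constraint: $\mathcal C=\{x:\|Mx\|\le t(x)\}$, where $M$ is a bounded linear operator and $t$ is a bounded linear functional.*

*(ii) One exponential cone constraint: $\mathcal C=\{x:b(x)\ge0,\ t(x)\ge0,\ b(x)\log\frac{b(x)}{t(x)}\le a(x)\}$, where $a,b,t$ are bounded linear functionals.*

*In particular, in both cases the method (2) for $\varphi(x)=\frac12\|Bx\|^2$ can converge weakly but not in norm.*

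In (ii), $b\log(b/t)$ means $0$ if $b=0$, and $+\infty$ if $b>0=t$.

*Proof.* All implied constants are absolute, and $j$ is large.

(i) Let $\mathcal H=\mathbb R\times\ell^2\times\ell^2$, with elements $x=(t,\xi,\zeta)$. Put $w_i=(i^{-2}-(i+1)^{-2})^{1/2}$, so that $\sum_{i\ge k}w_i^2=k^{-2}$. Define the seminorms
$$N_k(x)=\Big(\sum_{i\ge1}w_i^2(\xi_i-t)^2+\sum_{i\ge k}(\zeta_i-w_it)^2\Big)^{1/2},$$
and set
$$\mathcal C=\{x:N_1(x)\le t\},\qquad Bx=(e^{-i}\zeta_i)_{i\ge1}.$$
If $\zeta_i=0$ for $i<j$, then $x\in\mathcal C$ if and only if $N_j(x)\le t/j$.

If $x\in\mathcal C$ and $\zeta=0$, then $\xi_i=t$ for all $i$, which forces $x=0$. The vector $v_j=(1,\mathbf 1_{\{i<2j\}},w\mathbf 1_{\{i\ge j\}})$ has $N_j(v_j)=1/(2j)$, so it lies in $\mathcal C$. It also satisfies $1\le\|v_j\|^2\le3j$ and $\|Bv_j\|\le e^{-j}$. This proves (C1).

Let $x$ be as in (C2), and put $k=j-\lceil4\log j\rceil$. Then $\alpha:=(\sum_{i<k}\zeta_i^2)^{1/2}\le j^{-4}$. From $N_1(x)\le t$ we get $N_k(x)^2\le t^2/k^2+2t\alpha$, and so
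$$N_k(x)\le t/k+j^{-3},\qquad\|\zeta\|\le\alpha+N_k(x)+t/k=O(1/j).$$
Since $w_i^2\ge2k^{-3}$ for $i<k$,
$$t\sqrt{k-1}\le\|\xi\|+\sqrt{k^3/2}\,N_k(x)\le2+t\sqrt{k/2}.$$
Therefore $t=O(j^{-1/2})$.

Obtain $x'$ from $x$ by setting $\zeta_i=0$ for $i<j$. Put
$$y=x'+sv_j,\qquad s=2j\Big(\frac tk-\frac tj+j^{-3}\Big)=O(j^{-3/2}\log j).$$
Then $N_j(y)\le N_k(x)+s/(2j)\le(t+s)/j$, so $y\in\mathcal C$. Moreover, $\|y-x\|=O(j^{-1}\log j)$ and $\|By\|=O(j^{-1}e^{-j})$. This proves (C2).

(ii) Let $\mathcal H=\mathbb R\times\ell^2$, with elements $x=(t,\xi)$, and let $\{u_i\}$ be the standard basis of $\ell^2$. With $c_i=(i!)^{-2}$, set
$$b(\xi)=\sum_{i\ge1}c_i\xi_i,\qquad a(\xi)=\sum_{i\ge1}2\cdot4^ic_i\xi_i,\qquad Bx=\big(t,(e^{-4^{i+1}}\xi_i)_{i\ge1}\big).$$
The operator $B$ is injective, and $(c_ke^{-2\cdot4^k},u_k)\in\mathcal C$ for all $k$. This proves (C1).

Let $x$ be as in (C2), so that $t\le e^{-j}$ and $|\xi_i|\le\min\{1,e^{4^{i+1}-j}\}$. Define $k$ by
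$$4^k-k^2\le j<4^{k+1}-(k+1)^2 .$$
Write $F_s=a-sb$. The inequality $b\log(b/t)\ge sb-e^{s-1}t$ gives
$$b(\xi)\ge0,\qquad F_{j-k^2}(\xi)\ge-e^{-k^2}.$$
Put $\varepsilon=e^{-k^2/2}$, and note that $\varepsilon/c_k=O(4^{-k})$. If $\bar\xi$ is obtained from $\xi$ by erasing some coordinates of modulus at most $e^{-k^2}$, then
$$b(\bar\xi)\ge-\varepsilon,\qquad F_{j-k^2}(\bar\xi)\ge-\varepsilon.\tag{21}$$

We shall find $\xi'$ close to $\xi$ such that
$$\xi'_i=0\ \ (i<k),\qquad b(\xi')\ge0,\qquad F_{j+k}(\xi')\ge0.\tag{22}$$
Then $y=(e^{-j-k}b(\xi'),\xi')$ lies in $\mathcal C$. It satisfies $\|By\|=O(e^{-k}e^{-j})$ and $\|y-x\|\le\|\xi'-\xi\|+e^{-j}$.

*Case 1: $j\ge4^k+k^2$.* Erase the coordinates $i<k$ to obtain $\bar\xi$, which satisfies (21). For $\tilde\xi=\bar\xi+(\varepsilon/c_k)u_k$ we have $0\le b(\tilde\xi)=O(c_k)$ and
$$F_{j+k}(\tilde\xi)=F_{j-k^2}(\tilde\xi)-(k^2+k)\,b(\tilde\xi)\ge-O(k^2c_k).$$
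The vector $v=u_{k+1}-(c_{k+1}/c_k)u_k$ satisfies $b(v)=0$ and $F_{j+k}(v)=6\cdot4^kc_{k+1}$. So $\xi'=\tilde\xi+\tau v$ satisfies (22) for some $\tau=O(k^44^{-k})$. Hence $\|\xi'-\xi\|=O(k^44^{-k})$.

*Case 2: $j<4^k+k^2$.* Erase the coordinates $i<k-1$ to obtain $\bar\xi$, which satisfies (21). Divide the two inequalities in (21) by $c_k$ and $4^kc_k$ respectively. This gives
$$\xi_k+k^2\xi_{k-1}\ge-O(k^{-2}),\qquad\xi_k-\tfrac12k^2\xi_{k-1}\ge-O(k^{-2}).$$
Thus $|\xi_{k-1}|=O(k^{-2})$ and $\xi_k\ge-O(k^{-2})$.

For every $\xi'$ of norm at most $2$ supported in $\{i\ge k\}$, both $b(\xi')/c_k$ and $F_{j+k}(\xi')/(4^kc_k)$ equal $\xi'_k+O(k^{-2})$. So we obtain (22) by erasing the coordinates $i<k$ of $\xi$ and adding a sufficiently large fixed multiple of $k^{-2}u_k$. Hence $\|\xi'-\xi\|=O(k^{-2})$.

For each $k$, Case 1 covers at most $4^{k+1}$ values of $j$, and Case 2 covers $2k^2$ values. Since $\sum_k(k^84^{-k}+k^{-2})<\infty$, condition (C2) holds. □

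**Remark 3.3.** The constraint in (i) is a linear matrix inequality of infinite size. It can also be written as $t(x)\ge0$ together with the single quadratic inequality $\|Mx\|^2-t(x)^2\le0$, whose left side is not convex. So Theorem 3.1 needs convexity of the defining polynomials, and not only of the set. The constraint in (ii) involves just three linear functionals of $x$. So a linear matrix inequality cannot be replaced by an arbitrary finite-dimensional convex constraint.

## 4. Conclusions

We have studied when the gradient projection method needs a viscosity or hybrid step in order to converge in norm. No such step is needed for solvable problems with an objective of the form (12) and sets of type $(m,d)$ [Theorem 3.1]. These include convex quadratic programs with finitely many convex quadratic constraints, and least squares problems under linear matrix inequalities of finite size. For this class a hybrid step is still useful for selecting a particular solution.

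With one infinite-dimensional second-order cone, or one exponential cone, the unmodified method can already fail to converge in norm [Theorem 3.2]. The constant in (14) comes from a compactness argument, and we have not determined its growth in $m$.
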